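\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\TM}{{\sf M}}

\begin{document}
\title{On Securing Both the Source and Its Reproduction in the Shannon Cipher System with a Noisy Key--Distribution Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Shannon cipher system whose key is sent over a discrete memoryless channel, Merhav found the tradeoff among distortion, cryptogram rate and source equivocation. He also gave necessary conditions for securing the reproduction, and left their achievability open. We show that these conditions are not sufficient, and we extend his theorem to all four figures of merit, for finite--alphabet memoryless sources. Our single--letter region is always achievable. For every key channel, it is exact when either equivocation is at most an explicit threshold, or when the cryptogram rate equals the rate--distortion function. In particular, it contains Merhav's theorem, and it gives the complete tradeoff among distortion, rate and reproduction equivocation. We then prove that some restriction is unavoidable: over arbitrary finite alphabets, the full four--dimensional region is not computable, even arbitrarily close (in ratio) to the thresholds.
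\end{abstract}

\section{Introduction}

In Shannon's cipher system \cite{Shannon}, and in its lossy version due to Yamamoto \cite{Yamamoto}, both terminals hold the same key. Merhav \cite{Merhav} let the key reach the receiver over a private but noisy channel of capacity $C$, used $\lambda$ times per source symbol. His main theorem says that distortion $D$, cryptogram rate $R_c$ and source equivocation $h$ are jointly achievable if and only if
\begin{equation}
\label{old}
h\le h^*(D)=H(U)-[R(D)-\lambda C]_+,\qquad R_c\ge R(D).
\end{equation}
Thus it is optimal to decode the key reliably, and the channel matters only through its capacity.

The receiver acts on the reproduction, so one may want this to be secret too. For a required reproduction equivocation $h'$, it is shown in \cite[Section 4.4]{Merhav} that some test channel $P_{V|U}$ and some channel input $X$, with output $Y$, must satisfy
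\begin{equation}
\label{nec}
\begin{gathered}
h\le H(U)-[I(U;V)-\lambda I(X;Y)]_+,\qquad h'\le\min\{H(V),\lambda H(Y)\},\\
R_c\ge I(U;V),\qquad D\ge Ed(U,V).
\end{gathered}
\end{equation}
A matching scheme is outlined there for deterministic channels, and the general case is posed as an open problem.

The difficulty is that the channel noise is now a resource. It is unknown to the eavesdropper, but it is also unknown to the encoder. There are three natural ways to treat it. The first is to decode the key and discard the noise, which limits $h'$ to $\lambda C$. The second is to decode the key and then use the noise to randomize the reproduction. This raises $h'$, but the encoder must describe the source more finely in order to keep the same distortion. The third is to leave the key undecoded, so that its noise passes directly into the reproduction.

Our first result, Theorem 1, gives a single--letter region achieved by the second strategy. It also shows that no code does better in any of four cases: $h$ is at most an explicit threshold; $h'\le\lambda C$; $R_c=R(D)$; or any two rows of the channel matrix are equal or disjointly supported. Setting $h'=0$ returns (\ref{old}). Setting $h=0$ gives the exact region of triples $(D,R_c,h')$ for every channel. The third case gives the largest $h'$ available at the optimal point $(R(D),h^*(D))$ of (\ref{old}). It follows that (\ref{nec}) is not sufficient, already for a binary symmetric channel.

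Outside these cases the third strategy can be better, and one may look for a formula that combines the strategies. Our second result, Theorem 2, shows that no computable formula covers all finite alphabets. From any Turing machine we construct a source and a key channel for which zero distortion, with maximal equivocation of both sequences, is achievable exactly when the machine halts. Hence, each equivocation alone has a single--letter theory, while the two together do not.

The closest earlier work on the positive side is that of Cuff \cite{CuffEq} and of Schieler and Cuff \cite{SC}, who found the optimal equivocation of the reproduction for a noiseless key and a decoder with unlimited private randomness. Reproduction privacy with side information is studied in \cite{KOS}. Our auxiliary variable and our stochastic encoder come from this line of work and from \cite{Wyner},\cite{CuffSyn},\cite{SLY}. Recycling the channel noise after decoding is used for coordination in \cite{OVK}. Qu {\it et al.} \cite{Qu} showed that uncoded and hybrid schemes can beat separation when the output distribution is prescribed, and the third strategy is useful for the same reason. Theorem 2 rests on the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick \cite{BCLV},\cite{BCV}. The idea of transferring their theorem to a memoryless coding problem appears in \cite{QC}, for quantum capacity; see \cite{GN} and its references for other uncomputable capacities. The reduction to cipher systems is proved here in full.

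Section 2 sets up the problem and lists the tools we use. Section 3 contains the two theorems and their proofs, and Section 4 examines some consequences.

\section{Notation Conventions and Problem Definition}

We follow the notation of \cite{Merhav}. Capital letters are random variables, lower case letters are their values, and calligraphic letters are their alphabets, all of which are finite. We write $U^N=(U_1,\ldots,U_N)$ and $[a]_+=\max\{a,0\}$. Logarithms are to base 2, and $H_2$ is the binary entropy function.

The source $U^N$ is i.i.d.\ with law $P_U$, and $R(D)$ is its rate--distortion function for a measure $d:\cU\times\cV\to[0,\infty)$. The transmitter has an unlimited sequence ${\bf K}$ of fair bits, independent of the source. The key channel is a discrete memoryless channel (DMC) $P_{Y|X}$, used $n=\lambda N$ times, where $\lambda N$ is taken to be an integer. Besides its capacity $C$, we need
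\[
C_0=\max\{I(X;Y):~P_X\mbox{ maximizes }H(Y)\}.
\]
If all rows of the channel matrix have the same entropy, as for additive and erasure channels, then $C_0=C$.

A code produces a channel input $X^n$ as a function of ${\bf K}$, a cryptogram $W\in\{0,1\}^m$ as a function of $(U^N,{\bf K})$, and a reproduction $V^N$ as a function of $(W,Y^n)$. The eavesdropper sees only $W$. A quadruple $(D,R_c,h,h')$ is {\it achievable} if for every $\epsilon>0$ there are codes of arbitrarily large length with
\begin{equation}
\label{def}
\begin{gathered}
\sum_{i=1}^NEd(U_i,V_i)\le N(D+\epsilon),\qquad m\le N(R_c+\epsilon),\\
H(U^N|W)\ge N(h-\epsilon),\qquad H(V^N|W)\ge N(h'-\epsilon).
\end{gathered}
\end{equation}
Throughout, we put $T=(W,X^n)$. Since $(U^N,W)\to X^n\to Y^n$ is a Markov chain, so is $U^N\to T\to V^N$.

In addition to the channel coding theorem and the support lemma \cite{CK}, we use the following known facts.
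\begin{itemize}
\item[1.] {\it Soft covering} \cite{Wyner},\cite{CuffSyn}. Draw $2^{NR}$ codewords i.i.d.\ from $P_B^N$, with $R>I(U;B)$, and send a uniformly chosen one through the DMC $P_{U|B}$. The variational distance between the output law and $P_U^N$, averaged over codebooks, tends to zero.
\item[2.] {\it Marton's inequality} \cite{Marton}. A law $P$ and a product law $Q$ on $N$ coordinates can be coupled with expected Hamming distance at most $\sqrt{N\,{\rm KL}(P\|Q)}$, where KL is the relative entropy.
\item[3.] {\it Fano's inequality.} If two $N$-vectors over an alphabet of size $q$ are at expected Hamming distance $N\delta$, then their entropies, conditioned on any common variable, differ by at most $N[H_2(\delta)+\delta\log q]$.
\item[4.] {\it The Friedgut--Kalai--Naor (FKN) theorem} \cite{FKN}. Suppose that a $\{\pm1\}$-valued function of independent fair signs is within mean squared error $\delta$ of an affine function. Then it equals a constant, or plus or minus one of the signs, except with probability at most an absolute constant times $\delta$.
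\end{itemize}

\section{Main Results}

\subsection{The Coding Theorem}

\begin{theorem}
A quadruple $(D,R_c,h,h')$ is achievable if there are a channel input law $P_X$ and a Markov chain $U\to B\to V$, with $U\sim P_U$ and $|\cB|\le|\cU||\cV|+1$, such that
\begin{itemize}
\item[(a)] $h\le H(U)-[I(U;B)-\lambda I(X;Y)]_+$,
\item[(b)] $h'\le\min\{H(V),~\lambda H(Y),~\lambda I(X;Y)+H(V|B)\}$,
\item[(c)] $R_c\ge I(U;B)$,
\item[(d)] $D\ge Ed(U,V)$.
\end{itemize}
These conditions are also necessary whenever at least one of the following holds:
\begin{itemize}
\item[(i)] $h\le\lambda C_0+[H(U)-R_c]_+$;
\item[(ii)] $h'\le\lambda C$;
\item[(iii)] $R_c=R(D)$;
\item[(iv)] any two rows of $P_{Y|X}$ are equal or have disjoint supports.
\end{itemize}
\end{theorem}

The variable $B$ represents what the encoder knows about the reproduction. By (b), any equivocation beyond the key rate must come from the part $H(V|B)$ that the encoder does not know. By (c), the cryptogram must pay for describing $B$. This tension is absent from (\ref{nec}).

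\medskip\noindent
{\it Proof.} We first prove necessity. Take a code satisfying (\ref{def}). Let $J$ and $J'$ be uniform on $\{1,\ldots,N\}$ and $\{1,\ldots,n\}$, independent of everything else, and put
\[
U=U_J,\quad V=V_J,\quad B=(J,T),\quad X=X_{J'},\quad Y=Y_{J'}.
\]
Then $U\to B\to V$ is a Markov chain and $Ed(U,V)\le D+\epsilon$. Also,
\begin{equation}
\label{chan}
I(X^n;Y^n|W)\le H(Y^n)-H(Y^n|X^n)\le nI(X;Y).
\end{equation}
For the rate, we have
\[
N(R_c+\epsilon)\ge I(U^N;W|X^n)=I(U^N;T)\ge\sum_{i=1}^NI(U_i;T)=NI(U;B),
\]
where the first equality holds because $X^n$ is independent of $U^N$, and the last two steps hold because the source is i.i.d. For the reproduction,
\begin{eqnarray}
H(V^N|W)&=&I(X^n;V^N|W)+H(V^N|T)\nonumber\\
&\le&nI(X;Y)+H(V^N|T)\label{rep}\\
&\le&N[\lambda I(X;Y)+H(V|B)],\nonumber
\end{eqnarray}
where the second line uses data processing and (\ref{chan}), and the third uses subadditivity. Moreover, $H(V^N|W)\le H(V^N)\le NH(V)$ and $H(V^N|W)\le H(Y^n)\le nH(Y)$. For the source, we have $H(U^N|W)\le NH(U)$, and also
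\begin{eqnarray}
H(U^N|W)&=&H(U^N|W,Y^n)+I(U^N;Y^n|W)~\le~N[H(U|V)+\lambda I(X;Y)],\nonumber\\
H(U^N|W)&\le&H(U^N|T)+H(X^n)~\le~N[H(U|B)+\lambda H(X)].\label{src}
\end{eqnarray}
The first of these lines is the argument of \cite{Merhav}: $V^N$ is a function of $(W,Y^n)$, and $I(U^N;Y^n|W)\le I(X^n;Y^n|W)$.

By the support lemma, $|\cB|$ can be reduced to $|\cU||\cV|+1$ while keeping the Markov chain, $P_{UV}$, $H(U|B)$ and $H(V|B)$. Let $\epsilon\to0$ and pass to a convergent subsequence. We find that every achievable quadruple satisfies (b), (c), (d) and
\begin{equation}
\label{outer}
h\le\min\{H(U),~H(U|V)+\lambda I(X;Y),~H(U|B)+\lambda H(X)\}.
\end{equation}
Since $h\le H(U)$, condition (a) reduces to
\begin{equation}
\label{need}
h\le H(U|B)+\lambda I(X;Y).
\end{equation}

In case (i), we may assume that $I(X;Y)\ge C_0$. Otherwise, replace $P_X$ by the law that attains $C_0$, which lowers neither $I(X;Y)$ nor $H(Y)$, and so preserves (b). By (c), $[H(U)-R_c]_+\le H(U|B)$, and (\ref{need}) follows.

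In case (ii), replace $B$ by $V$, and $P_X$ by a capacity--achieving law. Then (\ref{need}) follows from (\ref{outer}), and (c) from data processing. Condition (b) holds because $h'\le H(V)$ and $h'\le\lambda C\le\lambda H(Y)$.

In case (iii), $I(U;B)\le R(D)\le I(U;V)\le I(U;B)$. Hence $H(U|B)=H(U|V)$, and (\ref{outer}) gives (\ref{need}).

In case (iv), merge input letters with equal rows at the outset. This does not change the law of $(U^N,W,V^N)$. Now $X$ is a function of $Y$, so $H(X)=I(X;Y)$, and (\ref{outer}) again gives (\ref{need}).

We turn to sufficiency. We may assume that
\begin{equation}
\label{small}
H(V|B)<\lambda H(Y|X)\quad\mbox{or}\quad H(V|B)=0.
\end{equation}
Indeed, if this fails, append to $B$ a copy of $V$ that is erased independently with some probability. This keeps the Markov chain and $I(U;B)$, and it multiplies $H(V|B)$ by the erasure probability. We can thus place $H(V|B)$ just below $\lambda H(Y|X)$, or at zero if $H(Y|X)=0$. The third term of (b) is then arbitrarily close to the second, so the minimum drops by an arbitrarily small amount.

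Let $\kappa$ be slightly below $\lambda I(X;Y)$. Here and below, a rate ``slightly below'' zero means zero. The key encoder sends a string $K_0$ of $\lfloor N\kappa\rfloor$ key bits, using a constant--composition code $\{x^n(k)\}$ whose composition tends to $P_X$ and whose error probability tends to zero.

Let $m/N$ be slightly above $I(U;B)$, and draw codewords $b^N(w,k)$ i.i.d.\ from $P_B^N$. Define a reference law $Q$ under which $(W,K_0)$ is uniform, and $(U^N,V^N)$ is the output of the DMC $P_{U|B}P_{V|B}$ driven by $b^N(W,K_0)$. Split $K_0=(K',K'')$, where $K'$ has rate slightly below $\min\{\kappa,I(U;B)\}$. Averaged over codebooks, the following quantities tend to zero:
\begin{itemize}
\item the variational distance between $Q_{K_0U^N}$ and $P_{K_0}P_U^N$, by soft covering for each $k$;
\item the expected distance between the type of $b^N(W,K_0)$ and $P_B$;
\item the error probability under $Q$ of decoding $K'$ from $(W,K'',U^N)$, by random channel coding;
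\item the same error probability for $V^N$, with $K_0$ split according to $\min\{\kappa,I(V;B)\}$.
\end{itemize}
Fix codebooks for which their sum tends to zero. By Fano's inequality, for any prescribed $\epsilon>0$, suitable rates and large $N$,
\begin{eqnarray}
H_Q(U^N|W)&\ge&H_Q(U^N|W,K_0)+I_Q(K';U^N|W,K'')\nonumber\\
&\ge&N\big[H(U|B)+\min\{\lambda I(X;Y),I(U;B)\}-\epsilon\big].\label{ideal}
\end{eqnarray}
The same bound holds with $V$ in place of $U$. By (a) and (b), these two bounds are at least $N(h-\epsilon)$ and $N(h'-\epsilon)$. The distortion under $Q$ tends to $Ed(U,V)$.

It remains to realize $Q$. The encrypter draws $W$ from $Q_{W|K_0U^N}$, using fresh bits of ${\bf K}$. For the decoder, we need maps $\chi_{w,k}:\cY^n\to\cV^N$ that send the law $P_{Y|X}^n(\cdot|x^n(k))$ to within variational distance $o(1)$ of the target $P_{V|B}^N(\cdot|b^N(w,k))$, uniformly over codewords whose type is close to $P_B$.

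If $H(V|B)=0$, a constant map does this. Otherwise we use the usual greedy construction \cite{Han}. By (\ref{small}), choose $H(V|B)<\alpha<\beta<\lambda H(Y|X)$. By Chebyshev's inequality, the target puts mass $1-o(1)$ on at most $2^{N\alpha}$ points, and the channel output puts mass $1-o(1)$ on atoms of probability at most $2^{-N\beta}$. Assign these atoms to the points in turn, moving to the next point when one more atom would exceed the target probability. Either all these atoms are used, or every point is filled to within $2^{-N\beta}$. In both cases the distance is at most $o(1)+2^{-N(\beta-\alpha)}$.

The decoder computes its estimate $\hat K_0$ and outputs $\chi_{W,\hat K_0}(Y^n)$. This equals $\chi_{W,K_0}(Y^n)$ with probability $1-o(1)$, and $Y^n$ is independent of $(U^N,W)$ given $K_0$. Hence the true law of $(U^N,W,V^N)$ is within variational distance $o(1)$ of its law under $Q$. The alphabets have exponential size, so the equivocations and the total distortion change by $o(N)$. Theorem 1 is proved. \hfill$\Box$

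\subsection{The Remaining Quadruples}

\begin{theorem}
There is an algorithm that, given a Turing machine $\TM$ and a rational $\theta>0$, outputs a uniform source, a $\{0,1\}$-valued distortion measure, and a DMC with rational entries, all on finite alphabets, with the following properties. Let $\lambda=1$. The numbers $h=\log|\cU|$, $h'=\log|\cV|$ and $R_c=\log|\cX|$ are integers, and:
\begin{itemize}
\item[(a)] If $\TM$ does not halt, then $(0,R,h,h')$ is not achievable for any rate $R$.
\item[(b)] If $\TM$ halts, then some code satisfies (\ref{def}) for $(0,R_c,h,h')$ with $\epsilon=0$.
\item[(c)] $C_0=C$, $\max\{h,h'\}\le(1+\theta)C$, and $R_c\le(1+\theta)R(0)$.
\end{itemize}
\end{theorem}

The achievable region is closed. If the distance from a quadruple to it could be computed to any desired precision, then one could list the machines that never halt, which is impossible. This excludes every general characterization by finitely many non--strict inequalities among entropies and expectations, with auxiliary alphabets of computable size, since a finite grid search would confirm the infeasibility of such a system. Part (c) shows that this remains so if any of the thresholds in (i)--(iii) is relaxed by a factor of $1+\theta$.

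The idea of the proof is that maximal equivocation forces the decoder to act essentially by rearranging pieces of the noisy key. The permutations involved must then pass a prescribed test, which we now define.

Let $\cG$ be the set of elements of length at most some given positive integer in a finitely generated free group, whose identity is denoted by $1$. A {\it certificate} is a subset of $\cG\times\{\pm1\}$, and a {\it test} is a nonempty family $\cA$ of certificates. A {\it representation} is a homomorphism $\gamma\mapsto P_\gamma$ into the $N\times N$ signed permutation matrices, for some $N$. A certificate $\alpha$ {\it holds at} $i$ if $(P_\gamma)_{ii}=\sigma$ for all $(\gamma,\sigma)\in\alpha$. The index $i$ {\it passes} if some $\alpha\in\cA$ holds at $i$.

\begin{lemma}
From $\TM$ one can compute a test and a rational $\eta>0$ with the following property. If $\TM$ halts, then all indices pass in some representation. Otherwise, at least a fraction $\eta$ of the indices fail in every representation.
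\end{lemma}

\noindent
{\it Proof.} We use the following result of \cite[Theorems 7.3 and 7.4]{BCLV} and \cite{BCV}, with the challenges of their subgroup test merged into one. From $\TM$ one can compute a finite set $\cG_0$ in a finitely generated free group, a family $\cA_0$ of subsets of $\cG_0$, and a rational $\eta>0$. Call a point of a finite permutation action good if the set of elements of $\cG_0$ that fix it belongs to $\cA_0$. If $\TM$ halts, some action has only good points. Otherwise, at least a fraction $\eta$ of the points of every action are not good.

Add two new generators for each $\gamma\in\cG_0$. For each $G\in\cA_0$, form all certificates of the following kind. For $\gamma\in G$, include $(\gamma,+1)$. For $\gamma\in\cG_0\setminus G$, include $(\beta,\sigma)$ and $(\gamma\beta\gamma^{-1},-\sigma)$, where $\sigma$ is a sign and $\beta$ is one of the two generators added for $\gamma$. Add the certificate $\{(1,-1)\}$, which never holds, to ensure that the family is nonempty, and take $\cG$ large enough.

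If $(P_\gamma)_{ii}\ne0$, then $(P_{\gamma\beta\gamma^{-1}})_{ii}=(P_\beta)_{ii}$. So an index that passes is good for the action obtained by dropping the signs. Conversely, take an action with only good points, written as permutation matrices. For each $\gamma$, color the points by pairs of signs so that neighbors on each nontrivial cycle of $\gamma$ have different colors. Represent the two new generators by the diagonal matrices of these signs. Then every index passes. \hfill$\Box$

\medskip\noindent
{\it Proof of Theorem 2.} We describe the construction, then prove the converse (a), and finally the direct part (b).

\medskip\noindent
{\bf The construction.} Take the test of Lemma 1. A {\it relation} is a pair $g=(\gamma,\gamma')$ with $\gamma,\gamma',\gamma\gamma'\in\cG$. Introduce $k$ variables with values $\pm1$, called {\it slots}, and divide them into {\it classes} $0,1,\ldots,r$:
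\begin{itemize}
\item class 0 is $\{f_\alpha:\alpha\in\cA\}$;
\item class 1 is $\{a_\gamma:\gamma\in\cG\}$, and class 2 is $\{b_\gamma:\gamma\in\cG\}$;
\item there is one further class $\{s_{g,\sigma},s'_{g,\sigma}\}$ for each relation $g$ and each sign $\sigma$.
\end{itemize}
A {\it pattern} $p\in\{\pm1\}^k$ assigns values to the slots. It is {\it admissible} if at least one $f_\alpha$ equals $+1$, and if $b_\gamma=\sigma b_1$ whenever $f_\alpha=+1$ and $(\gamma,\sigma)\in\alpha$. For $g=(\gamma,\gamma')$, put
\[
\phi_g=a_\gamma b_{\gamma\gamma'},\qquad\psi_g=a_1b_{\gamma'}.
\]
Let $F(p)\in\{\pm1\}^r$ consist of $a_1$, $b_1$ and, for each $g$, the two selected values $s_{g,\psi_g}$ and $s'_{g,-\phi_g}$.

Number the slots $e=1,\ldots,k$, and give slot $e$ the weight $\mu_e=(k+1)^k+(k+1)^{e-1}$. Let $\nu_\ell$ be the total weight of class $\ell$. For nonnegative integers $m_e$,
\begin{equation}
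\label{unique}
\sum_em_e\mu_e=\nu_\ell\quad\Longrightarrow\quad m_e=1\{e\mbox{ is in class }\ell\}\ \mbox{ for all }e.
\end{equation}
Indeed, $\nu_\ell<(k+1)^{k+1}$ forces $\sum_em_e\le k$, and then the $m_e$ are the lowest $k$ digits of $\nu_\ell$ in base $k+1$.

Let $t$ be an integer with $2^t>k2^{r+1}$, to be fixed later. Put $L=t\sum_e\mu_e$ and $L_0=\lceil(r+L)/\theta\rceil$. A letter of $\cV$ consists of a {\it pad} of $L_0$ bits and, for each slot $e$, two strings of $t\mu_e$ bits, labeled $+1$ and $-1$. A {\it box} with pattern $p$ is the set of letters obtained by prescribing the pad and, in each slot $e$, the string labeled $p_e$. Every box has $2^L$ letters.

Define $\cY$ and its boxes in the same way, with the classes and their weights $\nu_\ell$ in place of the slots. A channel input is a box of $\cY$ whose sign in class 0 is $+1$. The channel outputs a uniformly random letter of this box. A uniform input gives a uniform output, and so
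\[
C_0=C=L_0+L,\qquad\log|\cX|=r+C,\qquad\log|\cY|=\log|\cV|=C+L.
\]
The source letter $U=(\Phi,\tilde V)$ is uniform on $\{\pm1\}^r\times\cV$. Set $d((\varphi,\tilde v),v)=0$ if some box, with an admissible pattern $p$ such that $F(p)=\varphi$, contains both $\tilde v$ and $v$. Otherwise set $d=1$. Zero distortion requires reproducing the pad, so $R(0)\ge L_0$. Part (c) now follows from the choice of $L_0$.

The signs of an input block form an array $\xi=(\xi_0,\ldots,\xi_r)$, where $\xi_\ell\in\{\pm1\}^N$ and $\xi_0$ is all ones. We call the other $Nr$ entries its {\it coordinates}. A {\it wiring} assigns an $N\times N$ signed permutation matrix $\Pi_e$ to each slot $e$. It turns $\xi$ into $N$ patterns by
\begin{equation}
\label{wiring}
\hat p_{i,e}(\xi)=(\Pi_e\xi_\ell)_i,\qquad e\mbox{ in class }\ell.
\end{equation}
In class 0, these are arbitrary constants.

\begin{lemma}
Suppose that $d$ vanishes on $\cS\times\cT\subseteq\cU\times\cV$ and that $|\cS||\cT|\ge2^{2L}$. Then $\cT$ is a box with an admissible pattern $p$, and $\cS=\{F(p)\}\times\cT$.
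\end{lemma}

\noindent
{\it Proof.} Let $\cS'$ be the projection of $\cS$ on $\cV$, so that $|\cS|\le2^r|\cS'|$. All letters of $\cS'\cup\cT$ have the same pad. View the two strings of slot $e$ as a point of a $q\times q$ grid, where $q=2^{t\mu_e}$, and let $\cS_e$ and $\cT_e$ be the projections of $\cS'$ and $\cT$ on this grid. Every point of $\cS_e$ shares a line (a row or a column) with every point of $\cT_e$.

If one of these sets is a singleton, then $|\cS_e||\cT_e|<2q$. Suppose that neither is. If one of them has two points on a line, then the other lies on this line, and hence so does the first. If neither has two points on a line, then each has only two points. Thus, either $|\cS_e||\cT_e|\le2q$ or both sets lie on one line, and in both cases $|\cS_e||\cT_e|\le q^2$. The first alternative, even in one slot, would give $|\cS||\cT|\le2^{r+2L+1-t}<2^{2L}$. So $\cS'\cup\cT$ lies in one box, with some pattern $p$.

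It follows that $|\cT|\ge2^{L-r}>k2^{L-t}$. Hence, for every $(\varphi,\tilde v)\in\cS$, some $v\in\cT$ differs from $\tilde v$ in every slot. Only one box contains two such letters, so $p$ is admissible and $\varphi=F(p)$. The assumed size then forces both sets to be full. \hfill$\Box$

\medskip\noindent
{\bf The converse.} Suppose that a sequence of codes satisfies (\ref{def}) for $(0,R,h,h')$, with $\epsilon\to0$. Below, $o(N)$ denotes $N$ times a quantity that vanishes along the sequence, for fixed alphabets. Constants in $O(\cdot)$ are computable from the test alone. In particular, they do not depend on $t$, $L_0$ or $N$.

\medskip\noindent
{\it Step 1: the encoder knows a box for each reproduction letter.} By (\ref{rep}) and (\ref{src}),
\begin{equation}
\label{cond}
H(U^N|T)\ge N(L-\epsilon),\qquad H(V^N|T)\ge N(L-\epsilon).
\end{equation}
Draw $i$ uniformly, and consider the random pair of distributions $(P_{U_i|T},P_{V_i|T})$, which lies in a compact set. The sum of their entropies has mean at least $2(L-\epsilon)$. Since $U_i$ and $V_i$ are independent given $T$, the distortion under their product has mean at most $\epsilon$. Any weak limit of the law of this pair is therefore carried by pairs with zero distortion. By Lemma 2, the entropies of such a pair sum to at most $2L$, with equality only for the uniform laws on the sets described there. The limit is thus carried by these finitely many pairs.

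Rounding to the nearest such pair, we obtain boxes $B_i$, which are functions of $T$, with admissible patterns $p_i$. Put $F_i=F(p_i)$. On average over $i$ and $T$, the laws $P_{U_i|T}$ and $P_{V_i|T}$ are within variational distance $o(1)$ of the uniform laws on $\{F_i\}\times B_i$ and on $B_i$.

In particular, $\sum_iH(U_i|T)=NL+o(N)$. Together with (\ref{cond}), this says that the relative entropy of $P_{U^N|T}$ from the product of its marginals has mean $o(N)$. The same holds for $V^N$. By Marton's inequality, given $T$, both $U^N$ and $(F^N,V^N)$ can be coupled to the uniform law on $\prod_i(\{F_i\}\times B_i)$ with expected Hamming distance $o(N)$. Fano's inequality then gives
\begin{equation}
\label{full}
H(F^N,V^N|W)\ge H(U^N|W)-o(N)\ge N(r+C+L)-o(N).
\end{equation}
Since $V_i\in B_i$ for all but an expected $o(N)$ indices, $H(V^N|B^N)\le NL+o(N)$. So (\ref{full}) implies $H(B^N|W)\ge N(r+C)-o(N)$. But $B^N$ is a function of $(W,X^N)$, and $\log|\cX|=r+C$. Hence
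\begin{equation}
\label{same}
H(X^N|W,B^N)=o(N).
\end{equation}
Next, put $Z=(W,Y^N)$. Since $V^N$ is a function of $Z$,
\begin{equation}
\label{hidden}
H(F^N|Z)\ge H(F^N,V^N|W)-H(Y^N|W)\ge Nr-o(N).
\end{equation}

\medskip\noindent
{\it Step 2: the map from input signs to patterns nearly preserves distances.} Let $\bar X^N$ be coupled to $(Z,X^N)$ in any way such that $(Z,\bar X^N)$ has the same law as $(Z,X^N)$. Let $\xi$ be the sign array of $X^N$, and let $p=(p_1,\ldots,p_N)$. Bars denote the same objects computed from $(W,\bar X^N)$. Let $\Delta(\xi,\bar\xi)$ and $\Delta(p,\bar p)$ be the Hamming distances with weights $\nu_\ell$ and $\mu_e$, respectively.

Two intersecting boxes whose patterns are at weighted distance $\Delta$ together prescribe $C+t\Delta$ bits, and they leave $L-t\Delta$ bits free. Therefore,
\[
NC+tE\Delta(\xi,\bar\xi)-o(N)\le H(X^N,\bar X^N|W)\le NC+tE\Delta(\xi,\bar\xi)+2kN.
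\]
The upper bound describes the boxes by their signs and their prescribed bits. The lower bound is a bound on $I(X^N,\bar X^N;Y^N|W)$, which uses $H(Y^N|W)\ge H(V^N|W)\ge N(C+L-\epsilon)$.

The same argument, with $V^N$ in place of $Y^N$, bounds $H(B^N,\bar B^N|W)$ in terms of $E\Delta(p,\bar p)$. Here, the indices with $V_i\notin B_i\cap\bar B_i$ must be listed and described separately. Their expected number is $o(N)$ for every coupling, so this costs $o(N)$. By (\ref{same}), the two joint entropies differ by $o(N)$. Thus, uniformly over couplings,
\begin{equation}
\label{iso}
|E\Delta(p,\bar p)-E\Delta(\xi,\bar\xi)|\le2kN/t+o(N).
\end{equation}

Let $\delta(z)$ be the largest absolute value of $E[\Delta(p,\bar p)-\Delta(\xi,\bar\xi)|Z=z]$ over all couplings of two copies of $P_{X^N|Z=z}$. We may choose, for each $z$, the coupling that maximizes this expectation, or the one that minimizes it. The identity coupling gives zero, so (\ref{iso}) yields $E\delta(Z)\le4kN/t+o(N)$. By Markov's inequality and (\ref{hidden}), a code far enough along the sequence has a value $z$ with
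\begin{equation}
\label{fix}
\delta(z)=O(N/t),\qquad H(F^N|Z=z)\ge Nr-N/t^2.
\end{equation}
Fix this code, and condition on $Z=z$ from now on. Then $\xi$ determines $X^N$, and hence $p$ and $F^N$. So $H(\xi)\ge Nr-N/t^2$. By Marton's inequality, $\xi$ can be coupled to an array $\zeta$, whose $Nr$ coordinates are independent fair signs, with expected Hamming distance $O(N/t)$.

For a set $\cJ$ of coordinates, let $\nu(\cJ)$ be its total weight, and let $\zeta^{\cJ}$ be $\zeta$ with these coordinates flipped. Using the conditional law of the coupling twice, independently, generate $\xi$ from $\zeta$ and $\bar\xi$ from $\zeta^{\cJ}$. By (\ref{fix}), uniformly in $\cJ$,
\begin{equation}
\label{flip}
E\Delta(p,\bar p)=\nu(\cJ)+O(N/t).
\end{equation}

\medskip\noindent
{\it Step 3: the patterns nearly come from a wiring.} Expand $E[p_{i,e}|\zeta]$ as a multilinear polynomial in the coordinates, and let $\omega_{i,e}(j)$ be the sum of its squared coefficients of degree $j$. Average (\ref{flip}) over a set $\cJ$ that contains each coordinate independently with probability $(1-\rho)/2$. Since $\Pr\{p_{i,e}\ne\bar p_{i,e}\}=(1-Ep_{i,e}\bar p_{i,e})/2$, we obtain
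\[
\sum_{i,e}\mu_e\Big[1-\sum_{j\ge0}\rho^j\omega_{i,e}(j)\Big]=(1-\rho)N\sum_{\ell=1}^r\nu_\ell+O(N/t).
\]
Subtract the equation for $\rho=0$ from twice the equation for $\rho=1/2$. With $\delta_{i,e}=1-\omega_{i,e}(0)-\omega_{i,e}(1)$, this gives
\[
\sum_{i,e}\mu_e\Big[\delta_{i,e}-\sum_{j\ge2}2^{1-j}\omega_{i,e}(j)\Big]=O(N/t).
\]
By Parseval's identity, each bracket is at least $\delta_{i,e}/2$. Hence $\sum_{i,e}\delta_{i,e}=O(N/t)$.

Let $A$ be the affine part of $E[p_{i,e}|\zeta]$, so that $E(p_{i,e}-A)^2=\delta_{i,e}$. The sign of $A$ is always at least as close to $A$ as $p_{i,e}$ is, and it differs from $p_{i,e}$ with probability at most $\delta_{i,e}$. Applying the FKN theorem to this sign, we get functions $\hat p_{i,e}(\zeta)$, each a constant or plus or minus a coordinate, with
\begin{equation}
\label{close}
\sum_{i,e}\Pr\{p_{i,e}\ne\hat p_{i,e}(\zeta)\}=O(N/t).
\end{equation}

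Define the {\it load} of a coordinate as the sum of $\mu_e$ over the pairs $(i,e)$ for which $\hat p_{i,e}$ reads it. The total load of $\cJ$ equals $\Delta(\hat p(\zeta),\hat p(\zeta^{\cJ}))$, which is $\nu(\cJ)+O(N/t)$ by (\ref{flip}) and (\ref{close}). Apply this to the set of coordinates whose load exceeds their weight, and to the set where it falls short. Loads and weights are integers, so only $O(N/t)$ coordinates have the wrong load, and their total load is $O(N/t)$. By (\ref{unique}), every other coordinate of class $\ell$ is read exactly once by each slot of class $\ell$, and by no other slot. After changing $O(N/t)$ of the functions $\hat p_{i,e}$, we may therefore assume that they come from a wiring (\ref{wiring}). The bound (\ref{close}) still holds.

\medskip\noindent
{\it Step 4: the wiring nearly passes the test.} By (\ref{fix}), (\ref{close}) and Fano's inequality,
\[
H(F(\hat p_1),\ldots,F(\hat p_N))\ge Nr-O(N/\sqrt t).
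\]
These outputs are determined by $\zeta_1$, $\zeta_2$, and those coordinates of the classes $3,\ldots,r$ that $F$ selects. The selection depends only on $(\zeta_1,\zeta_2)$. Hence the expected number of unselected coordinates in these classes is $O(N/\sqrt t)$.

Fix a relation $g=(\gamma,\gamma')$, and write $\phi_g(i)$ and $\psi_g(i)$ for the values in the pattern $\hat p_i$. Match $i$ with $j$ if the slot $s'_{g,+1}$ at $i$ and the slot $s_{g,+1}$ at $j$ read the same coordinate. This is a perfect matching, and the shared coordinate is unselected when $\phi_g(i)=+1$ and $\psi_g(j)=-1$. Each of $\phi_g(i)$ and $\psi_g(j)$ is a signed product of one coordinate of $\zeta_1$ and one of $\zeta_2$. Unless they are the same signed product, this event has probability at least $1/4$. Consequently, the bilinear forms
\[
\sum_i\phi_g(i)=\zeta_1^{\top}\Pi_{a_\gamma}^{-1}\Pi_{b_{\gamma\gamma'}}\zeta_2,\qquad
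\sum_j\psi_g(j)=\zeta_1^{\top}\Pi_{a_1}^{-1}\Pi_{b_{\gamma'}}\zeta_2
\]
share all but $O(N/\sqrt t)$ of their $N$ terms.

Write $\approx$ for agreement of signed permutation matrices outside $O(N/\sqrt t)$ rows. Multiplication on either side by such a matrix preserves this relation. By permuting the coordinates of $\zeta_1$ and of $\zeta_2$ and changing their signs, we may take $\Pi_{a_1}=\Pi_{b_1}=I$. We have then shown that $\Pi_{b_{\gamma\gamma'}}\approx\Pi_{a_\gamma}\Pi_{b_{\gamma'}}$. The case $\gamma'=1$ gives $\Pi_{a_\gamma}\approx\Pi_{b_\gamma}$, and so
\[
\Pi_{b_{\gamma\gamma'}}\approx\Pi_{b_\gamma}\Pi_{b_{\gamma'}}\qquad\mbox{for every relation }(\gamma,\gamma').
\]
Define a representation by $P_\beta=\Pi_{b_\beta}$ for each generator $\beta$. The relations $(\beta,\beta^{-1})$, followed by induction on the length, give $P_\gamma\approx\Pi_{b_\gamma}$ for all $\gamma\in\cG$.

Finally, $p_i$ is always admissible. By (\ref{close}), for all but $O(N/t)$ indices $i$, the pattern $\hat p_i$ is admissible with probability greater than $1/2$. Its slots of class 0 are constants, so some fixed $\alpha$ has $f_\alpha=+1$. For each $(\gamma,\sigma)\in\alpha$, we then have $(\Pi_{b_\gamma}\zeta_2)_i=\sigma(\zeta_2)_i$ with probability greater than $1/2$. This forces $(\Pi_{b_\gamma})_{ii}=\sigma$.

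Thus at most $cN/\sqrt t$ indices fail in the representation $P$, where $c$ is computable from the test. We now fix $t$ so that also $t>(c/\eta)^2$. By Lemma 1, $\TM$ halts, which proves (a).

\medskip\noindent
{\bf The direct part.} Suppose that $\TM$ halts, and take a representation, of size $N$, in which all indices pass. Use the wiring
\[
\Pi_{a_\gamma}=\Pi_{b_\gamma}=P_\gamma,\qquad\Pi_{s_{g,\sigma}}=I,\qquad\Pi_{s'_{g,\sigma}}=|P_\gamma|\quad\mbox{for }g=(\gamma,\gamma'),
\]
where $|P_\gamma|$ is $P_\gamma$ without its signs. Set $f_\alpha=+1$ at $i$ exactly when $\alpha$ holds at $i$. Every pattern $\hat p_i(\xi)$ is then admissible.

The map $\xi\mapsto(F(\hat p_i(\xi)))_{i=1}^N$ is a bijection onto $\{\pm1\}^{Nr}$. To see this, note that its value reveals $\xi_1$ and $\xi_2$, and hence all the selections. If $|P_\gamma|_{ij}=1$, then $\phi_g(i)=\psi_g(j)$. Thus index $j$ reveals the $j$-th coordinate of one of the two classes attached to $g$, and index $i$ reveals that of the other.

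The wiring also defines a bijection $\Lambda:\cY^N\to\cV^N$. Copy the pads. Cut each string of class $\ell$ into pieces, one of $t\mu_e$ bits for each slot $e$ of that class. If $(\Pi_e)_{ij}=\tau\ne0$, let piece $e$ of the string labeled $\sigma$ in $y_j$ become the string labeled $\tau\sigma$ of slot $e$ in $v_i$. Then $\Lambda$ maps a product of input boxes with signs $\xi$ onto a product of boxes with patterns $\hat p_i(\xi)$.

Given $U^N=(\Phi^N,\tilde V^N)$, the encrypter finds the array $\xi$ that is mapped to $\Phi^N$. It then finds the unique input block $(X_1^*,\ldots,X_N^*)$, with signs $\xi$, whose boxes contain $\Lambda^{-1}(\tilde V^N)$. This block is uniform on $\cX^N$. The key channel cannot carry it, because it depends on the source, so we use the symmetry of the channel instead.

Identify $\cX$ with the group $\{\pm1\}^r\times\{0,1\}^C$ of signs and prescribed bits. A group element acts on $\cY$ by adding its pad to the pad, adding its string of class $\ell$ to both strings of that class (modulo 2), and exchanging these two strings if its sign in class $\ell$ is $-1$. Under this action, an element $w$ maps the box $x$ onto the box $wx$.

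Let the key encoder send a uniform block $X^N$, and let the cryptogram consist of $W_i=X_i^*X_i^{-1}$, $i=1,\ldots,N$. Its rate is $\log|\cX|$, and it is independent of $U^N$. The decoder lets $W_i$ act on $Y_i$ to obtain $Y_i^*$, and outputs $V^N=\Lambda(Y_1^*,\ldots,Y_N^*)$. Given $(U^N,W)$, the letters $Y_i^*$ are independent and uniform on the boxes $X_i^*$. Hence $V^N$ is uniform on $\cV^N$ and independent of $W$. Finally, $V_i$ and $\tilde V_i$ lie in one box with the admissible pattern $\hat p_i(\xi)$, and $F(\hat p_i(\xi))=\Phi_i$, so the distortion is zero. Repeating this code gives arbitrarily large lengths. Theorem 2 is proved. \hfill$\Box$

\section{Discussion}

\subsection{Optimal Compression}

When $R_c=R(D)$, the auxiliary variable can be eliminated. For a test channel that attains $R(D)$, let $V^\circ$ be the posterior law $P_{U|V}(\cdot|V)$, regarded as a function of $V$. In case (iii) we found that $I(U;B)=I(U;V)$, which means that $I(U;B|V)=0$. Together with the Markov chain, this gives $P_{U|B=b}=P_{U|V=v}$ whenever $P_{BV}(b,v)>0$. So $V^\circ$ is a function of $B$, and $H(V|B)\le H(V|V^\circ)$. The choice $B=V^\circ$ is allowed and attains equality. Therefore, the largest reproduction equivocation at the optimal point $(R(D),h^*(D))$ of (\ref{old}) is
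\[
\max~\min\{H(V),~\lambda H(Y),~\lambda I(X;Y)+H(V|V^\circ)\}.
\]
The maximum is over test channels that attain $R(D)$ and inputs with $\lambda I(X;Y)\ge\min\{R(D),\lambda C\}$. If distinct reproduction letters have distinct posteriors under every such test channel, this equals $\min\{\max H(V),\lambda C\}$, and the channel noise contributes nothing.

\subsection{Source--Channel Separation}

Take a binary symmetric source with Hamming distortion, a binary symmetric key channel with crossover probability $D\in(0,1/2)$, and $\lambda=1$. Then $R(D)=C=1-H_2(D)$. Conditions (\ref{nec}) allow the quadruple $(D,C,1,1)$. By the previous subsection, however, $h'\le C<1$ at this rate. This answers the question of \cite[Section 4.4]{Merhav} in the negative.

Now raise the rate to $R_c=1$. The uncoded scheme of \cite[Section 4.2]{Merhav}, with $W_i=U_i\oplus X_i$ and $V_i=W_i\oplus Y_i$, achieves $h=h'=1$. Conditions (a)--(d) do not allow this point, since $h=1$ forces $I(U;B)\le C=R(D)$, and hence $H(V|B)=0$ and $h'\le C$. This is the cipher counterpart of the binary example in \cite{Qu}.

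The alphabets in Theorem 2 are large and depend on the machine. We have not determined the full four--dimensional region for the binary symmetric channel, and Theorem 2 does not rule out a formula for that particular case.

\subsection{Private Randomness at the Decoder}

A decoder with private randomness is covered by appending an independent noise variable to $Y$. For a noiseless key channel of rate $\kappa=\lambda\log|\cX|$, and private randomness of rate $\rho$ per source symbol, the resulting channel satisfies (iv). The entire four--dimensional region is then given by (c), (d) and
\[
h\le H(U)-[I(U;B)-\kappa]_+,\qquad h'\le\min\{\kappa+\rho,~H(V)-[I(V;B)-\kappa]_+\}.
\]
For $h=0$ and large $\rho$, this recovers the reproduction equivocation of \cite{SC}. For other values, it gives the exact tradeoff between the two equivocations when the decoder's randomness is limited.

\begin{thebibliography}{99}
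\bibitem{Shannon} C.~E.~Shannon, ``Communication theory of secrecy systems,'' {\it Bell Syst.\ Tech.\ J.}, vol.~28, 1949.
\bibitem{Yamamoto} H.~Yamamoto, ``Rate--distortion theory for the Shannon cipher system,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~43, 1997.
\bibitem{Merhav} N.~Merhav, ``On the Shannon cipher system with a capacity--limited key--distribution channel,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~52, 2006; arXiv:cs/0505012.
\bibitem{CuffEq} P.~Cuff, ``Optimal equivocation in secrecy systems a special case of distortion--based characterization,'' arXiv:1303.2149.
\bibitem{SC} C.~Schieler and P.~Cuff, ``Rate--distortion theory for secrecy systems,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~60, 2014; arXiv:1305.3905.
\bibitem{KOS} K.~Kittichokechai, T.~J.~Oechtering and M.~Skoglund, ``Lossy source coding with reconstruction privacy,'' arXiv:1402.4308.
\bibitem{Wyner} A.~D.~Wyner, ``The common information of two dependent random variables,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~21, 1975.
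\bibitem{CuffSyn} P.~Cuff, ``Distributed channel synthesis,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~59, 2013.
\bibitem{SLY} N.~Saldi, T.~Linder and S.~Y\"uksel, ``Output constrained lossy source coding with limited common randomness,'' arXiv:1411.5767.
\bibitem{OVK} S.~A.~Obead, B.~N.~Vellambi and J.~Kliewer, ``Strong coordination over noisy channels,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~67, 2021.
\bibitem{Qu} X.~Qu, R.~Li, J.~Chen, L.~Yu and X.~Wang, ``Channel--aware optimal transport: a theoretical framework for generative communication,'' arXiv:2412.19025.
\bibitem{BCLV} L.~Bowen, M.~Chapman, A.~Lubotzky and T.~Vidick, ``The Aldous--Lyons conjecture I: subgroup tests,'' arXiv:2408.00110.
\bibitem{BCV} L.~Bowen, M.~Chapman and T.~Vidick, ``The Aldous--Lyons conjecture II: undecidability,'' arXiv:2501.00173.
\bibitem{QC} ``The uncomputability of quantum capacity,'' arXiv:2612.19998.
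\bibitem{GN} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, {\it Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.
\bibitem{Marton} K.~Marton, ``A simple proof of the blowing--up lemma,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~32, 1986.
\bibitem{FKN} E.~Friedgut, G.~Kalai and A.~Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' {\it Adv.\ Appl.\ Math.}, vol.~29, 2002.
\bibitem{Han} T.~S.~Han, {\it Information--Spectrum Methods in Information Theory}, Springer, 2003, Chapter 2.
\end{thebibliography}
\end{document}
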